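\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^d}
\newcommand{\hs}[1]{\lVert#1\rVert_{\mathrm{HS}}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{P}^{\mathrm{reach}}}
\newcommand{\cU}{\mathcal{U}}

\title{Minimax distribution estimation on manifolds of growing dimension\\ under a log-Sobolev inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate, in Wasserstein distance, a distribution on an unknown manifold whose dimension $d$ grows with the sample size $n$. The observations lie in $\R^D$ and may have passed through an unknown $1$-Lipschitz map. We assume bounded geometry, a regular density, and a log-Sobolev inequality scaled like that of the unit sphere. For $n\le e^d$ and every $D$, we show that the minimax risk is at most $C(\log d/\log n)^\alpha$ for some $\alpha>0$. Any fixed accuracy therefore costs only polynomially many observations in the intrinsic dimension. If the reach is also bounded below, the minimax rate is exactly $\sqrt{\log d/\log n}$ for large $d$, $d\le n\le e^{\sqrt d}$ and $D\ge 3d\log d$. For such $D$, consistent estimation is possible if and only if $d=n^{o(1)}$. The lower bounds assume that the regularity constant of the class exceeds a universal constant. Convolution estimators with nonnegative kernels need exponentially many observations, as does every estimator if the log-Sobolev inequality is dropped.
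\end{abstract}

\section{Introduction}

The usual reply to the curse of dimensionality is the manifold hypothesis. If observations in $\R^D$ lie on a manifold of dimension $d$, then $d$ replaces $D$ in the rate of convergence. The error behaves like $n^{-s/d}$, with $s$ determined by smoothness. Such a rate tends to zero only while $d=o(\log n)$, so the curse remains in the intrinsic dimension.

McDonald \cite{M17} asked directly how quickly $d$ may grow with $n$. For smooth densities on $\R^d$ and kernel estimators, he arrived at the condition $d=o(\log n/\log\log n)$. He singled out manifolds of growing dimension as the missing case and as the most promising route to fast rates for large $d$. He expected his lower bound, and a suitable kernel estimator, to carry over.

We treat this case with the manifold unknown, and find a different picture. Spheres, tori and rotation groups of high dimension all exhibit concentration of measure. We show that concentration, in the form of a log-Sobolev inequality and together with bounded geometry, removes the exponential dependence on $d$. The dimension may then grow like $n^{o(1)}$, and no faster. The gain is not available to local averaging, because with polynomially many observations no two of them are close.

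The rest of this section fixes the loss and the model, describes the estimator, and reviews earlier work. Section~\ref{sec:main} states the results. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds, and Section~\ref{sec:disc} lists what remains open.

\subsection{The Minimax Framework}

Laws on different manifolds are typically mutually singular, so $L^p$ distances between densities are unsuitable when the support is unknown. We use the Wasserstein distances $W_p(P,Q)=\inf(\E|X-Y|^p)^{1/p}$. Here $|\cdot|$ is the Euclidean norm and the infimum is over couplings. For a class $\mathcal F$ of laws on $\R^D$, put
\[
R_n(\mathcal F)=\inf_{\widehat P}\sup_{P\in\mathcal F}\E_P\,W_1(\widehat P,P),
\]
where $\widehat P$ is computed from $n$ independent draws $X_1,\dots,X_n$ from $P$. Our supports have bounded diameter. A point mass at $X_1$ thus has bounded risk, and the question is when the risk can tend to zero.

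\subsection{Model and Notation}\label{sec:model}

Let $M\subset\R^N$, with $N$ arbitrary, be a smooth compact connected $d$-dimensional submanifold without boundary. Write $\rho$ for its geodesic distance and $\Pi_x$ for the orthogonal projection onto the tangent space $T_xM$. Write $\II$ for its second fundamental form and $H=\operatorname{tr}\II$. Let $\mu=e^{-V}\mathrm{vol}$ be a probability measure on $M$ with $V$ smooth, and set
\[
L=\Delta-\nabla V\cdot\nabla,\qquad b=H-\nabla V:M\to\R^N .
\]
The image of a measure $\mu$ under a map $F$ is $F_\#\mu$.

\begin{definition}[Regular pair]\label{def:reg}
Let $K\ge1$. The pair $(M,\mu)$ is \emph{$K$-regular} if, for all $x,y\in M$ and all smooth $g$ with $\int g^2d\mu=1$,
\begin{enumerate}
\item[(i)] $\rho(x,y)\le K\min\{1,|x-y|\}$;
\item[(ii)] $\hs{\Pi_x-\Pi_y}^2\le Kd\,|x-y|^2$;
\item[(iii)] $|b(x)|\le Kd$ and $\langle x-y,b(x)-b(y)\rangle\le Kd\,|x-y|^2$;
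\item[(iv)] $\int g^2\log g^2\,d\mu\le \frac Kd\int|\nabla g|^2d\mu$.
\end{enumerate}
\end{definition}

Condition (ii) bounds the curvature on average over directions, and (iv) is the log-Sobolev inequality. The powers of $d$ are those of the unit sphere $\Sp$. We consider three nested classes of laws on $\R^D$.
\begin{itemize}
\item $\cP_K(d,D)$ consists of all $F_\#\mu$, where $(M,\mu)$ is $K$-regular of dimension $d$ and $F:(M,\rho)\to\R^D$ is $1$-Lipschitz. All of $M$, $\mu$ and $F$ are unknown.
\item $\cR_K(d,D)$ is the subclass in which $M$ has reach at least $1/K$.
\item $\cU_K(d,D)$ is the further subclass in which $M\subset\R^D$, $F$ is the identity and $\mu$ is uniform.
\end{itemize}

We recall the facts about reach that we need \cite{F59,NSW08}. The reach is at least $\tau$ if and only if
\begin{equation}\label{eq:fed}
|(I-\Pi_x)(y-x)|\le |x-y|^2/(2\tau)\qquad(x,y\in M).
\end{equation}
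In that case $|\II(v,w)|\le1/\tau$ for unit $v,w$, and $\rho(x,y)\le2|x-y|$ whenever $|x-y|\le\tau/2$. Moreover, the nearest point map onto $M$ is $2$-Lipschitz on the set of points within $\tau/2$ of $M$.

The following pairs are regular with $K$ independent of $d$.
\begin{itemize}
\item \emph{The uniform measure on any $M$ with reach at least $\tau$ and $\Ric\ge\kappa d$}, for fixed $\tau,\kappa>0$. Myers' theorem and the facts above give (i) and (ii). The vector $H$ is normal and $|H|\le d/\tau$, so \eqref{eq:fed} gives (iii). The Bakry--\'Emery criterion \cite{BGL14} gives (iv).
\item \emph{Products.} If the $(M_i,\mu_i)$ are $K$-regular of dimensions $d_i$ and $d=\sum d_i$, then $\prod_i\sqrt{d_i/d}\,M_i$ with the product measure is $K$-regular. Conditions (i)--(iii) follow by summation and (iv) by tensorization. This covers tori and all products of spheres.
\item \emph{The group $q^{-1/2}SO(q)$, $q\ge3$, with Haar measure.} Here $d=q(q-1)/2$, $\rho\le\frac\pi2|x-y|$, $b(x)=-d\,x$ and $\Ric=q(q-2)/4$. The tangent projection at $X=\sqrt q\,x$ is $Z\mapsto\frac12(Z-XZ^\top X)$, so $\hs{\Pi_x-\Pi_y}\le q|x-y|$.
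\end{itemize}

Constants $c,C,d_0$ are positive and may change from line to line. They are universal in Section~\ref{sec:lower} and depend only on $K$ in Section~\ref{sec:upper}.

\subsection{Minimum Distance Estimator}\label{sec:est}

We use the selection rule of Yatracos \cite{Y85} with Lipschitz test functions. Let $\mathcal N$ be a finite set of laws. For each pair $Q,Q'\in\mathcal N$, fix a $1$-Lipschitz function $\phi$ with $\int\phi\,d(Q-Q')=W_1(Q,Q')$. Let $\|\nu\|_{\mathcal N}$ be the maximum of $|\int\phi\,d\nu|$ over these functions. With $P_n$ the empirical measure, let $\widehat P$ minimize $\|Q-P_n\|_{\mathcal N}$ over $Q\in\mathcal N$.

For every $Q\in\mathcal N$ we have $W_1(\widehat P,Q)=\|\widehat P-Q\|_{\mathcal N}\le2W_1(Q,P)+2\|P-P_n\|_{\mathcal N}$. If the support of $P$ has diameter at most $K$, Hoeffding's inequality gives
\begin{equation}\label{eq:select}
\E\,W_1(\widehat P,P)\le3\min_{Q\in\mathcal N}W_1(Q,P)+CK\sqrt{\frac{\log(2|\mathcal N|)}{n}} .
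\end{equation}
Our estimator applies this rule after a principal component step. The work lies in constructing $\mathcal N$ with $\log|\mathcal N|$ polynomial in $d$.

\subsection{Related Work}

For fixed $d$, density estimation on a known manifold is treated in \cite{H90,P05}, and on an unknown one in \cite{BH21}. The empirical measure converges in $W_1$ at rate $n^{-1/d}$ when $d\ge3$ \cite{WB19}. Faster rates under smoothness are due to Divol \cite{D22} and Tang and Yang \cite{TY23}. Lipschitz images of a known latent law are studied in \cite{SBD21}, and recent bounds for score-based estimators on manifolds are in \cite{FSLN26}. At fixed smoothness, all these rates have the form $n^{-O(1/d)}$. For the general model with bounded reach and volume, exponential dependence on $d$ is necessary even for fitting the manifold \cite{NM10}. We know of no earlier bound that is polynomial in $d$ for a nonparametric class of unknown curved manifolds.

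Several of our tools are borrowed. Passing from noise stability to low-degree polynomials is standard in learning theory \cite{KOS08}. Stability of Langevin dynamics over bounded times was used in \cite{GJW20} to prove hardness results. Eigenvalue counting by hypercontractivity is developed in \cite{Mi18}, random projection of manifolds in \cite{BW09,C08}, and Euler schemes with monotone drift in \cite{G98}. Our contribution is to use the diffusion on an unknown manifold to compress the manifold itself, and to sharpen this by using one member of the class as a coordinate space for its neighbours.

\section{Main results}\label{sec:main}

For $n,d\ge2$, put
\[
r_{n,d}=\min\Bigl\{1,\frac{\log d}{\log n}\Bigr\}.
\]
We begin with the lower bound.

\begin{theorem}[Lower bound on manifolds]\label{thm:lower}
There are universal constants $K_0,d_0,c>0$ such that the following hold for $K\ge K_0$, $d\ge d_0$ and $2\le n\le e^{\sqrt d}$.
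\begin{enumerate}
\item[(a)] If $D\ge3d\log d$, then $R_n(\cR_K(d,D))\ge c\sqrt{r_{n,d}}$.
\item[(b)] If $D\ge4nd$, then $R_n(\cU_K(d,D))\ge c\,r_{n,d}$.
\end{enumerate}
\end{theorem}

The main result is the upper bound, which does not depend on the ambient dimension.

\begin{theorem}[Upper bound on manifolds]\label{thm:upper}
For every $K\ge1$ there are $\alpha\in(0,1/2]$ and $C$, depending only on $K$, such that for all $d\ge2$, $D\ge1$ and $2\le n\le e^d$,
\[
R_n(\cP_K(d,D))\le C\,r_{n,d}^{\,\alpha},\qquad R_n(\cR_K(d,D))\le C\sqrt{r_{n,d}} .
\]
\end{theorem}

Thus $\sqrt{r_{n,d}}$ is the minimax rate over $\cR_K$ throughout the range of Theorem~\ref{thm:lower}(a). For fixed small $\varepsilon$ and large $d$, accuracy $\varepsilon$ over this class takes $d^{\Theta(1/\varepsilon^2)}$ observations. The two theorems also give the fastest admissible growth of the dimension.

\begin{corollary}\label{cor}
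Fix $K\ge K_0$ and let $d=d(n)\ge2$, $D=D(n)\ge3d\log d$. Then, as $n\to\infty$,
\[
R_n(\cP_K(d,D))\to0\quad\Longleftrightarrow\quad\log d=o(\log n).
\]
The same holds for $\cR_K$, and also for $\cU_K$ if $D\ge4nd$. The implication from right to left holds for all $K$ and $D$.
\end{corollary}

Both a new estimator and an assumption such as (iv) are needed to go beyond $d=O(\log n)$.

\begin{proposition}\label{prop}
Let $d\ge2$, $D\ge d+1$ and $n\le e^{d/8}/8$. There is a universal $c>0$ such that:
\begin{enumerate}
\item[(a)] If $P$ is uniform on $\Sp$, then $\E\,W_1(P_n*Q,P)\ge c$ for every nonrandom probability measure $Q$ on $\R^D$.
\item[(b)] If (iv) is removed from Definition~\ref{def:reg} and $K\ge K_0$, the minimax risk is at least $c$, even when $M=\Sp$ is known and $F$ is the identity.
\end{enumerate}
\end{proposition}

Part (a) covers every nonnegative convolution kernel with an oracle bandwidth.

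\section{Lower bound on manifolds}\label{sec:lower}

We bend the sphere into new directions, using spherical harmonics of the lowest degree that $n$ observations cannot determine. A reflection then produces a second manifold through the same data. Here and in Section~\ref{sec:upper} we use the following combination of Dudley's bound and the matrix deviation inequality.

\begin{lemma}[{\cite[Theorems 8.1.3 and 9.1.1]{V18}}]\label{lem:jl}
Let $\mathcal T$ lie in the ball of radius $2$ of a Euclidean space. Suppose that, for some $h\ge1$ and all $0<r\le2$, it can be covered by $(4/r)^h$ balls of radius $r$. If $G$ has $k$ rows and independent $N(0,1/k)$ entries, then
$\E\sup_{u\in\mathcal T}\bigl||Gu|-|u|\bigr|\le C\sqrt{h/k}$.
\end{lemma}

\paragraph{The harmonics.}
Let $J_\ell$ be the dimension of the space of spherical harmonics of degree $\ell$ on $\Sp$. Multilinear monomials are harmonic, so $J_\ell\ge(d/\ell)^\ell$ for $1\le\ell\le d$. A homogeneous harmonic polynomial of positive degree is determined by its partial derivatives, so $J_\ell\le(d+1)J_{\ell-1}$. Let $\ell$ be the least degree with $J:=J_\ell\ge2n$. For $d\ge d_0$ and $\log n\le\sqrt d$,
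\begin{equation}\label{eq:ell}
\ell\le\lceil2\log(2n)/\log d\rceil\le\sqrt d,\qquad 1/\ell\ge r_{n,d}/5,\qquad J\le2n(d+1).
\end{equation}

Let $Y:\Sp\to\R^J$ list an orthonormal basis of these harmonics, divided by $\sqrt J$. For $Z$ uniform on $\Sp$, we have $\E\,Y(Z)Y(Z)^\top=I/J$. By the addition formula, $\langle Y(z),Y(z')\rangle=g(\langle z,z'\rangle)$, where
\[
g(1)=1,\qquad(1-t^2)g''-d\,t\,g'+\lambda g=0,\qquad\lambda=\ell(\ell+d-1).
\]
Hence $g'(1)=\lambda/d$ and $g''(1)=\lambda(\lambda-d)/(d(d+2))$. Expanding $g(\cos\theta)$ at $\theta=0$ shows that, along any unit speed great circle,
\begin{equation}\label{eq:Y}
|Y|=1,\qquad|Y'|^2=g'(1)\le2\ell,\qquad|Y''|^2=g'(1)+3g''(1)\le16\ell^2 .
\end{equation}

\paragraph{The distributions.}
Given a matrix $G$ with $J$ columns and numbers $a,c_0>0$, put $w_G=aGY$ and let $P_G$ be the law of $c_0(Z,w_G(Z))$.

For part (a), take $a=\ell^{-1/2}$, and let $G$ be as in Lemma~\ref{lem:jl} with $k=\lceil d\log d\rceil$. By \eqref{eq:Y}, the map $(z,v)\mapsto\partial_vY(z)/\sqrt{2\ell}$ on unit tangent vectors is bounded by $1$ and is $C\sqrt\ell$-Lipschitz. Its range therefore satisfies the hypothesis of Lemma~\ref{lem:jl} with $h=Cd\log d$. By Markov's inequality, $w_G$ is $C_1$-Lipschitz with probability at least $0.99$, for a universal $C_1$. Call such a $G$ \emph{good}. With $c_0=1/(1+C_1)$, every good $G$ has $P_G\in\cR_{K_0}(d,D)$, because $d+1+k\le D$.

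For part (b), take $a=1/\ell$ and $c_0=1$, and let $G$ be a Haar orthogonal $J\times J$ matrix. Call every $G$ good; again $w_G$ is $C$-Lipschitz. By \eqref{eq:Y}, the metric induced on the graph of $w_G$ is the round metric times the constant $1+a^2\lambda/d\in[1,3]$. So $P_G$ is uniform on the graph, $\Ric\ge(d-1)/3$, and $\rho(x,y)\le3|x-y|$. Unit speed geodesics have acceleration at most $5$, so $|(I-\Pi_x)(y-x)|\le\frac52\rho(x,y)^2$. By \eqref{eq:fed}, the reach is at least $1/45$. The first example of Section~\ref{sec:model} now gives $P_G\in\cU_{K_0}(d,D)$, because $d+1+J\le4nd$.

\paragraph{Separation.}
If $G$ is good, then $(z,u)\mapsto|u-w_G(z)|$ is $C$-Lipschitz and vanishes on the graph of $w_G$. Therefore, for any $G'$,
\begin{equation}\label{eq:sep}
W_1(P_G,P_{G'})\ge c\,\E_Z|w_G(Z)-w_{G'}(Z)| .
\end{equation}

\paragraph{Two manifolds through the data.}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
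Draw $Z,Z_1,\dots,Z_n$ uniformly and independently of each other and of $G$. Put $X_i=c_0(Z_i,w_G(Z_i))$. Let $\Pi$ be the orthogonal projection onto the span of $Y(Z_1),\dots,Y(Z_n)$, and set $G'=G(2\Pi-I)$.

Given the $Z_i$, the matrix $G'$ has the same law as $G$. Also $w_{G'}(Z_i)=w_G(Z_i)$ for all $i$. Thus $(G,X_1,\dots,X_n)$ and $(G',X_1,\dots,X_n)$ have the same law. Let $\mathcal E$ be the event that both matrices are good, and put $U=(I-\Pi)Y(Z)$. If an estimator has worst-case risk $R$, then by \eqref{eq:sep},
\[
2R\ge\E\bigl[\mathbf 1_{\mathcal E}\bigl(W_1(\widehat P,P_G)+W_1(\widehat P,P_{G'})\bigr)\bigr]\ge ca\,\E\bigl[\mathbf 1_{\mathcal E}|GU|\bigr].
\]
We have $|U|\le1$ and $\E|U|^2\ge1-n/J\ge1/2$, so $\E|U|\ge1/2$. For fixed $u$, both choices of $G$ satisfy $\E|Gu|\ge|u|/2$ and $\E|Gu|^2=|u|^2$. Since $U$ is independent of $G$, the Cauchy--Schwarz inequality gives
\[
\E[\mathbf 1_{\mathcal E}|GU|]\ge1/4-\sqrt{0.02}>1/10 .
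\]
Hence $R\ge ca$, and \eqref{eq:ell} gives both parts.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
A ball of radius $1$ centred on $\Sp$ has uniform measure at most $e^{-d/8}$.

(a) At least half of $P$ lies at distance $1$ or more from the sample, so $W_1(P_n,P)\ge1/2$. Let $\xi\sim Q$. If $\E|\xi|\le1/4$, then $W_1(P_n*Q,P)\ge1/4$. Otherwise take $Z\sim P$ independent of $\xi$, and let $\xi^\perp$ be the component of $\xi$ orthogonal to $Z$. Then
\[
\tfrac12(|Z+\xi|+|Z-\xi|)\ge\sqrt{1+|\xi^\perp|^2},\qquad\E|\xi^\perp|\ge\tfrac12\E|\xi|\ge\tfrac18 .
\]
Testing with $x\mapsto|x|$ and using symmetry and Jensen's inequality gives $\E\,W_1(P_n*Q,P)\ge\sqrt{65/64}-1$.

(b) A maximal packing supplies points $x_{j,i}\in\Sp$, with $j\le J$ and $i\in\{0,1\}$, at mutual distances at least $1$, where now $J\ge e^{d/8}/4\ge2n$. Let $\chi$ be a smooth radial cutoff with a fixed profile in $[0,1]$, equal to $1$ for $|x|\le1/8$ and to $0$ for $|x|\ge1/4$. For $\omega\in\{0,1\}^J$, let $\mu_\omega$ have density proportional to $\exp\{C_2d\sum_j\chi(x-x_{j,\omega_j})\}$.

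A ball of radius $1/8$ centred on $\Sp$ has uniform measure at least $17^{-d-1}$. So, for a large universal $C_2$, each of the $J$ selected balls of radius $1/4$ has mass between $0.9/J$ and $1/J$. Conditions (i)--(iii) hold with a universal constant.

Let $\psi_{j,i}$ equal $1$ within $1/4$ of $x_{j,i}$ and decrease linearly to $0$ at distance $1/2$. Put $\phi_j=\psi_{j,1}-\psi_{j,0}$. By symmetry, $\int\phi_j\,d\mu_\omega=(2\omega_j-1)\theta$ with $\theta\ge0.8/J$. Every sum $\sum_j\pm\phi_j$ is $8$-Lipschitz, so
\[
8W_1(\widehat P,\mu_\omega)\ge\sum_j\Bigl|\int\phi_j\,d(\widehat P-\mu_\omega)\Bigr| .
\]
Flipping $\omega_j$ changes the law of the sample by at most $n/J\le1/2$ in total variation. Each summand therefore has mean at least $\theta/2$ when $\omega$ is uniform.
\end{proof}

\section{Upper bound on manifolds}\label{sec:upper}

The idea is to describe $\mu$ through the diffusion that samples from it. The log-Sobolev inequality makes the diffusion mix, to a fixed accuracy, in bounded time. Conditions (ii) and (iii) make its endpoint insensitive to slight resampling of the driving noise. The endpoint is thus close to a polynomial of bounded degree in that noise, and such a polynomial has few coefficients.

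Throughout, pairs are $K$-regular of dimension $d\ge d_0$, and are translated so that $0\in M$. We write $S_t=e^{tL/d}$.

\subsection{Mixing and Eigenvalues}

Let $v$ be a unit tangent vector and $(e_j)$ an orthonormal tangent basis. Letting $y\to x$ in (ii) and (iii) gives
\[
2\sum_j|\II(v,e_j)|^2\le Kd,\qquad-\langle H,\II(v,v)\rangle-\nabla^2V(v,v)\le Kd .
\]
The Gauss equation reads $\Ric(v,v)=\langle H,\II(v,v)\rangle-\sum_j|\II(v,e_j)|^2$. Hence
\begin{equation}\label{eq:cd}
\Ric+\nabla^2V\ge-2Kd .
\end{equation}
Since $|H|\le|b|\le Kd$, we also have $\Ric\ge-Cd^2$. By (i) and the Bishop--Gromov theorem,
\begin{equation}\label{eq:cover}
M\text{ is covered by }(2/r)^{Cd^2}\text{ geodesic balls of radius }r,\qquad0<r\le1 .
\end{equation}

\begin{lemma}\label{lem:semi}
For $\ell\ge1$, let $E_\ell\subset L^2(\mu)$ be spanned by the eigenfunctions of $-L/d$ with eigenvalue at most $\ell$.
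\begin{enumerate}
\item[(a)] $W_2(\nu S_T,\mu)\le Ce^{-cT}W_2(\nu,\mu)$ for every law $\nu$ on $M$ and every $T\ge1$.
\item[(b)] $\dim E_\ell\le d^{C\ell}$.
\item[(c)] A $1$-Lipschitz map $F:(M,\rho)\to\R^D$ is within $\ell^{-1/2}$ of $(E_\ell)^D$ in $L^2(\mu;\R^D)$. If $Z\sim\mu$ and $Z'\sim S_{1/\ell}(Z,\cdot)$, then $\E|F(Z)-F(Z')|^2\le2/\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two known consequences of $\Ric+\nabla^2V\ge-\kappa$. With $\gamma=\kappa/(1-e^{-2\kappa t})$, they are Wang's Harnack inequality \cite{W97} and the entropy--cost inequality \cite{BGL01,W10}:
\[
(e^{tL}g)^2(x)\le e^{\gamma\rho(x,y)^2}\,e^{tL}(g^2)(y),\qquad \mathrm{KL}(\nu e^{tL},\mu)\le\tfrac\gamma2\,W_{2,\rho}(\nu,\mu)^2 .
\]
Here $W_{2,\rho}$ uses the cost $\rho$, so $W_2\le W_{2,\rho}\le KW_2$ by (i). By \eqref{eq:cd}, at $t=1/d$ we have $\gamma\le Cd$.

We also use three consequences of (iv), namely entropy decay, the transport inequality and hypercontractivity \cite{BGL14,OV00}:
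\[
\mathrm{KL}(\nu S_t,\mu)\le e^{-4t/K}\mathrm{KL}(\nu,\mu),\qquad W_{2,\rho}(\nu,\mu)^2\le\tfrac Kd\,\mathrm{KL}(\nu,\mu),\qquad\|S_tg\|_{1+e^{4t/K}}\le\|g\|_2 .
\]

(a) Apply the entropy--cost inequality to $S_1$, entropy decay to $S_{T-1}$, and then the transport inequality. The factors $d$ and $1/d$ cancel.

(b) Integrating the Harnack inequality in $y$ gives $\|S_1g\|_\infty\le e^{Cd}\|g\|_2$. Since $|S_1g|^d\le S_1(|g|^d)$, it follows that $\|S_1g\|_\infty\le e^C\|g\|_{2d}$. By hypercontractivity, $\|S_{t_0}\|_{2\to\infty}\le C$ for $t_0=1+\frac K4\log(2d)$. So $S_{t_0}$ has Hilbert--Schmidt norm at most $C$, and $e^{-2t_0\ell}\dim E_\ell\le C$.

(c) The Dirichlet energy of $F$ for $-L/d$ is $\frac1d\int\hs{\nabla F}^2d\mu\le1$. Both claims follow from the spectral theorem, using $\E|F(Z)-F(Z')|^2=2\langle F,(I-S_{1/\ell})F\rangle$.
\end{proof}

\subsection{A Stable Sampler}

The dimension $N$ is unrestricted. We first reduce both the manifold and the driving noise to polynomially many coordinates.

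\begin{lemma}\label{lem:embed}
There is an integer $m\le Cd^5$, depending only on $K$ and $d$, with the following property. Every regular pair admits a linear map $A:\R^N\to\R^m$ and a smooth map $\sigma:M\to\R^{N\times m}$ such that, for $x,y\in M$,
\[
\tfrac12|x-y|\le|Ax-Ay|\le2|x-y|,\qquad\sigma(x)\sigma(x)^\top=\Pi_x,\qquad\hs{\sigma(x)-\sigma(y)}^2\le C(d\,|x-y|^2+1).
\]
\end{lemma}

\begin{proof}
Let $\mathcal S$ consist of the unit tangent vectors and the normalized chords $(x-y)/|x-y|$. For $r\le1/4$, take an $r^2/d$-net of $M$. The direction of a chord of length at least $r/\sqrt d$ is within $Cr$ of the direction of a chord of the net.

For a shorter chord, integrating (ii) along a minimizing geodesic and using (i) gives $|(I-\Pi_x)(y-x)|\le C\sqrt d\,|x-y|^2$. So its direction is within $Cr$ of $T_xM$. By (ii), it is also within $Cr$ of the tangent space at a net point. The same is true of every unit tangent vector.

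By \eqref{eq:cover}, Lemma~\ref{lem:jl} therefore applies to $\mathcal S+\mathcal S$ with $h=Cd^3$. Taking $m=\lceil Cd^5\rceil$ and polarizing, we obtain $A$ with
\begin{equation}\label{eq:ip}
|\langle Au,Av\rangle-\langle u,v\rangle|\le1/d\qquad(u,v\in\mathcal S).
\end{equation}
This gives the first claim.

Put $\sigma(x)=(\Pi_xA^\top A\Pi_x)^{-1/2}\Pi_xA^\top$, with the inverse square root taken on $T_xM$. Then $\sigma\sigma^\top=\Pi_x$. By \eqref{eq:ip}, the $d$ nonzero singular values of $\Pi_xA^\top$ are within $1/d$ of $1$, so $\hs{\sigma(x)-\Pi_xA^\top}\le1$. For any $x,y$, the matrix $\Pi_x(A^\top A-I)\Pi_y$ has rank at most $d$ and norm at most $1/d$, so its trace is at most $1$ in absolute value. Hence
\[
\hs{(\Pi_x-\Pi_y)A^\top}^2\le\hs{\Pi_x-\Pi_y}^2+4,
\]
and (ii) gives the last claim.
\end{proof}

Fix such $A$ and $\sigma$ for each regular pair, and fix a Borel nearest point map $p:\R^N\to M$. Note that $|p(y)-x|\le2|y-x|$ for $x\in M$. Put $a=b/d$. For a standard Brownian motion $B$ in $\R^m$, consider the It\^o equation
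\begin{equation}\label{eq:sde}
\mathrm dU_t=\sqrt{2/d}\;\sigma(U_t)\,\mathrm dB_t+a(U_t)\,\mathrm dt,\qquad U_0\in M .
\end{equation}
The columns $\sigma_k$ of $\sigma$ are tangent. The normal part of the Stratonovich drift is $d^{-1}(H-\sum_k\II(\sigma_k,\sigma_k))=0$. So \eqref{eq:sde} has a unique strong solution on $M$, and its generator is $L/d$.

\begin{lemma}\label{lem:stable}
Let $T\ge1$ be an integer, and let all initial points be independent of the Brownian motions.
\begin{enumerate}
\item[(a)] Suppose $U'$ solves \eqref{eq:sde} driven by $B'=e^{-\delta}B+\sqrt{1-e^{-2\delta}}\,B''$, where $B''$ is an independent copy of $B$. Then
\[
\E|U_T-U_T'|^2\le Ce^{CT}\bigl(\E|U_0-U_0'|^2+\delta+1/d\bigr).
\]
\item[(b)] There is an $M$-valued Borel function $\widetilde U$ of $U_0$ and of the $Td^2$ increments of $B$ over consecutive intervals of length $d^{-2}$ such that $\E|U_T-\widetilde U|^2\le Ce^{CT}/d$.
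\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\hs\sigma^2=d$, It\^o's formula bounds the drift of $|U-U'|^2$ by
\[
2\langle U-U',a(U)-a(U')\rangle+\tfrac2d\hs{\sigma(U)-\sigma(U')}^2+4\delta .
\]
By (iii) and Lemma~\ref{lem:embed}, this is at most $C(|U-U'|^2+1/d+\delta)$. Gronwall's inequality gives the claim.

(b) We have no uniform modulus of continuity for $a$, so we use monotonicity. By (iii), the map $u(x)=Kx-a(x)$ satisfies $\langle x-x',u(x)-u(x')\rangle\ge0$ on $M$, and takes values in a centred ball of radius $C$. By the extension theorem of Debrunner and Flor \cite{DF64}, for each $y\in\R^N$ there is a $w$ in that ball with $\langle y-x,w-u(x)\rangle\ge0$ for all $x\in M$. Let $w(y)$ be the one of least norm, which is a Borel function of $y$. Then $\tilde a(y)=Ky-w(y)$ satisfies
\begin{equation}\label{eq:ext}
|\tilde a(y)|\le C(1+|y|),\qquad\langle y-x,\tilde a(y)-a(x)\rangle\le K|y-x|^2\qquad(x\in M,\ y\in\R^N).
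\end{equation}

Let $h=d^{-2}$, and define the Euler scheme by $Y_0=U_0$, $\bar Y_t=Y_{h\lfloor t/h\rfloor}$ and
\[
\mathrm dY_t=\sqrt{2/d}\;\sigma(p(\bar Y_t))\,\mathrm dB_t+\tilde a(\bar Y_t)\,\mathrm dt .
\]
The growth bound in \eqref{eq:ext} gives $\E|Y_t|^2\le Ce^{Ct}$ and $\E|Y_t-\bar Y_t|^2\le Ce^{Ct}h$. Write $Y-U=(\bar Y-U)+(Y-\bar Y)$ in the drift term of It\^o's formula. By \eqref{eq:ext} and Lemma~\ref{lem:embed},
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\E|Y-U|^2&\le C\,\E|\bar Y-U|^2+\frac Cd+2\,\E\bigl[|Y-\bar Y|\,|\tilde a(\bar Y)-a(U)|\bigr]\\
&\le C\,\E|Y-U|^2+Ce^{Ct}\bigl(1/d+\sqrt h\bigr).
\end{align*}
Apply Gronwall's inequality and take $\widetilde U=p(Y_T)$.
\end{proof}

\subsection{Entropy of the Class}

The next lemma turns stability into a short description. It allows the starting point to be parametrized by a second manifold $M_0$. This freedom gives the sharp exponent.

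\begin{lemma}\label{lem:compress}
Fix a regular pair $(M_0,\mu_0)$ and integers $1\le\ell,T\le d$. Let $Z\sim\mu_0$, and obtain $Z'$ from $Z$ by running the diffusion of $(M_0,\mu_0)$ for time $1/\ell$. There is a set $\mathcal C$ of at most $\exp(d^{C\ell})$ laws on $\R^m$ with the following property. Let $(M,\mu)$ be any regular pair, and let $\xi:M_0\to M$ be Borel with
\[
\E|\xi(Z)-\xi(Z')|^2\le\beta/\ell,\qquad\beta\ge1 .
\]
Then some $Q\in\mathcal C$ satisfies
\[
W_2(A_\#\mu,Q)\le Ce^{-cT}\,W_2(\xi_\#\mu_0,\mu)+Ce^{CT}\sqrt{\beta/\ell}.
\]
\end{lemma}

\begin{proof}
Start \eqref{eq:sde} at $U_0=\xi(Z)$. By Lemma~\ref{lem:stable}(b), $A\widetilde U=\Phi(Z,\Gamma)$ for a Borel map $\Phi$ with $|\Phi|\le2K$. Here $\Gamma$ is the standard Gaussian vector of normalized increments, which has dimension $mTd^2$. By Lemmas~\ref{lem:semi}(a) and~\ref{lem:stable}(b),
\begin{equation}\label{eq:law}
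W_2\bigl(A_\#\mu,\mathrm{Law}(\Phi)\bigr)\le Ce^{-cT}W_2(\xi_\#\mu_0,\mu)+Ce^{CT}d^{-1/2}.
\end{equation}

Start a second solution at $\xi(Z')$, driven by $B'$ with $\delta=1/\ell$, and let $\Gamma'$ be its normalized increments. Both parts of Lemma~\ref{lem:stable}, together with $\ell\le d$, give
\begin{equation}\label{eq:ns}
\E|\Phi(Z,\Gamma)-\Phi(Z',\Gamma')|^2\le Ce^{CT}\beta/\ell .
\end{equation}
Expand $\Phi$ in the orthonormal basis of products of an eigenfunction on $M_0$, with eigenvalue $\lambda$, and a Hermite polynomial, of degree $k$. The left side of \eqref{eq:ns} is the sum of the squared norms of the coefficients, weighted by $2(1-e^{-(\lambda+k)/\ell})$. This weight exceeds $1$ when $\lambda+k>\ell$.

Hence $\Phi$ is within $Ce^{CT}\sqrt{\beta/\ell}$ in $L^2$ of its projection onto $E^m$, where $E$ is spanned by the basis functions with $\lambda+k\le\ell$. The space $E$ does not depend on $(M,\mu)$ or $\xi$. By Lemma~\ref{lem:semi}(b),
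\[
\dim E^m\le m\,d^{C\ell}(1+mTd^2)^\ell\le d^{C'\ell}.
\]
Take an $\ell^{-1/2}$-net of the ball of radius $2K$ in $E^m$, and let $\mathcal C$ be the set of laws of its elements. The volume bound for nets gives the stated cardinality. The $L^2$ distance between two random vectors bounds the $W_2$ distance between their laws, so \eqref{eq:law} completes the proof.
\end{proof}

\begin{lemma}\label{lem:latent}
There is $\alpha=\alpha(K)\in(0,1/2]$ such that, for every integer $1\le\ell\le d$, the set $\mathcal Q$ of laws $A_\#\mu$ of regular pairs contains a $C\ell^{-\alpha}$-net for $W_2$ with at most $\exp(d^{C\ell})$ elements. If only manifolds of reach at least $1/K$ are allowed, one may take $\alpha=1/2$.
\end{lemma}

\begin{proof}
Fix any $(M_0,\mu_0)$ and apply Lemma~\ref{lem:compress} with $\xi\equiv0$. This covers $\mathcal Q$ by $\exp(d^{C\ell})$ balls of radius $Ce^{-cT}+Ce^{CT}\ell^{-1/2}$. With $T=\lceil c'\log(2\ell)\rceil$ and $c'$ small, the radius is at most $C\ell^{-\alpha}$. Moving the centres into $\mathcal Q$ at most doubles it. This proves the first claim.

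Now restrict to reach at least $1/K$. Running the diffusion for a long time is costly because of the factor $e^{CT}$, so we keep $T$ bounded and halve the error repeatedly. We may assume that $\ell$ exceeds any given constant, since $\mathcal Q$ has bounded diameter. The first part then gives an $\varepsilon_0$-net inside the restricted class, with $\varepsilon_0=1/(8K)$.

Suppose we have an $\varepsilon$-net inside this class, with $\varepsilon\le\varepsilon_0$. Let $(A_0)_\#\mu_0$ be one of its elements, and let $A_\#\mu$ be within $\varepsilon$ of it. By Kirszbraun's theorem, $A^{-1}:AM\to M$ extends to a $2$-Lipschitz map $\Lambda:\R^m\to\R^N$. Put
\[
\Psi=\Lambda\circ A_0:M_0\to\R^N,\qquad\xi=p\circ\Psi:M_0\to M .
\]
Then $\Psi$ is $4$-Lipschitz, $W_2(\Psi_\#\mu_0,\mu)\le2\varepsilon$, and $W_2(\xi_\#\mu_0,\mu)\le4\varepsilon$.

The function $\mathrm{dist}(\Psi(\cdot),M)$ is $4$-Lipschitz on $M_0$ and has mean at most $2\varepsilon\le1/(4K)$. By the Poincar\'e inequality, which follows from (iv), its variance is at most $C/d$. So it exceeds $1/(2K)$ with probability at most $C/d$. Within distance $1/(2K)$ of $M$, the map $p$ is $2$-Lipschitz. Since $M$ has diameter at most $K$, Lemma~\ref{lem:semi}(c) gives
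\[
\E|\xi(Z)-\xi(Z')|^2\le4\,\E|\Psi(Z)-\Psi(Z')|^2+C/d\le C/\ell .
\]

By Lemma~\ref{lem:compress}, all such laws $A_\#\mu$ are covered by $\exp(d^{C\ell})$ balls of radius $Ce^{-cT}\varepsilon+Ce^{CT}\ell^{-1/2}$. Choose $T$, depending only on $K$, so that the first term is at most $\varepsilon/8$, and take $d_0\ge T$. The second term is at most $\varepsilon/8$ as long as $\varepsilon\ge C_3\ell^{-1/2}$. Moving the centres into the class gives an $\varepsilon/2$-net that is larger by a factor of at most $\exp(d^{C\ell})$.

The new centres again come from $K$-regular pairs, so no constant deteriorates when the step is repeated. After at most $C\log d$ steps the radius is below $C_3\ell^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:entropy}
For $1\le\ell\le d$, the laws in $\cP_K(d,D)$ supported in the centred ball of radius $K$ have a $C\ell^{-\alpha}$-net $\mathcal N$ for $W_2$ with $\log|\mathcal N|\le D\,d^{C\ell}$. For $\cR_K(d,D)$ one may take $\alpha=1/2$.
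\end{lemma}

\begin{proof}
Let $P=F_\#\mu$, and let $(A_0)_\#\mu_0$ be the element of the net of Lemma~\ref{lem:latent} nearest to $A_\#\mu$. By (i), the map $F\circ A^{-1}$ is $2K$-Lipschitz on $AM$. Extend it to a $2K$-Lipschitz map $\widetilde F$ from $\R^m$ into the ball of radius $K$. Then $F_0=\widetilde F\circ A_0$ is $4K$-Lipschitz on $M_0$, and $W_2((F_0)_\#\mu_0,P)\le C\ell^{-\alpha}$.

By Lemma~\ref{lem:semi}(b) and (c), $F_0$ is within $C\ell^{-1/2}$ of the ball of radius $K$ in a subspace of $L^2(\mu_0;\R^D)$ of dimension at most $D\,d^{C\ell}$. This subspace depends only on $(M_0,\mu_0)$. For each $(M_0,\mu_0)$ take an $\ell^{-1/2}$-net of that ball, and let $\mathcal N$ consist of the laws of all the elements obtained.
\end{proof}

It remains to remove the factor $D$, which we do using the data.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\ell=\lfloor c\log n/\log d\rfloor$. Take $c$ so small that $\ell\le d$ and that the quantities $d^{C\ell}$ in Lemmas~\ref{lem:semi}(b) and~\ref{lem:entropy} are at most $n^{1/4}$. If $\ell=0$ or $d<d_0$, then $r_{n,d}$ is bounded below and the point mass at $X_1$ suffices.

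Otherwise, condition on $X_1$ and move the origin there, so that all observations have norm at most $K$. Split the remaining observations into two halves, and put $k=\min\{D,\lceil n^{1/4}\rceil\}$. Let $\Sigma=\E XX^\top$ for $X\sim P$, and let $\widehat\Sigma$ be its empirical version from the first half. Let $\widehat\Pi$ project onto $k$ leading eigenvectors of $\widehat\Sigma$.

An element of $(E_\ell)^D$ takes values in a subspace of dimension at most $\dim E_\ell$. So, by Lemma~\ref{lem:semi}(c), some orthogonal projection $\Pi$ of rank $k$ has $\E|X-\Pi X|^2\le1/\ell$. Since $\operatorname{tr}(\widehat\Pi\widehat\Sigma)\ge\operatorname{tr}(\Pi\widehat\Sigma)$,
\[
\E\,W_2(\widehat\Pi_\#P,P)^2\le\frac1\ell+2\sqrt k\;\E\hs{\widehat\Sigma-\Sigma}\le\frac1\ell+C\sqrt{k/n}\le\frac C\ell .
\]

Given the first half, identify the range of $\widehat\Pi$ with $\R^k$. The map $\widehat\Pi\circ F$ is $1$-Lipschitz, so $\widehat\Pi_\#P$ belongs to the same class as $P$, with $k$ in place of $D$. Apply the rule of Section~\ref{sec:est} to the projected second half, with the net of Lemma~\ref{lem:entropy}. This net has $\log|\mathcal N|\le2\sqrt n$. By \eqref{eq:select}, the total risk is at most
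\[
C\ell^{-1/2}+C\ell^{-\alpha}+Cn^{-1/4}\le C\,r_{n,d}^{\,\alpha},
\]
with $\alpha=1/2$ for $\cR_K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Suppose that $\log d=o(\log n)$. By passing to subsequences, it is enough to treat three cases.
\begin{itemize}
\item If $n\le e^d$, Theorem~\ref{thm:upper} applies directly.
\item If $n>e^d$ and $d\to\infty$, use only $\lfloor e^d\rfloor$ observations. The risk is at most $C(\log d/d)^\alpha$.
\item If $d$ is bounded, use the empirical measure. The bound \eqref{eq:cover} holds for all $d\ge2$, and gives risk at most $2r+K\sqrt{(2/r)^{Cd^2}/n}$ for every $r\le1$.
\end{itemize}
In each case the risk tends to zero.

Conversely, if $\log d\ne o(\log n)$, then $d\ge n^{\theta}$ along a subsequence, for some $\theta\in(0,1)$. Along it, eventually $d\ge d_0$, $n\le e^{\sqrt d}$ and $r_{n,d}\ge\theta$. Theorem~\ref{thm:lower} then bounds the risk away from zero.
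\end{proof}

\section{Discussion}\label{sec:disc}

For regular manifolds and Wasserstein loss, the boundary of consistent estimation is $\log d=o(\log n)$, while rates of the form $n^{-s/d}$ stop at $d=o(\log n)$. With a lower bound on the reach, we have shown that
\[
c\sqrt{\frac{\log d}{\log n}}\le R_n(\cR_K(d,D))\le C\sqrt{\frac{\log d}{\log n}}
\]
for $K\ge K_0$, $d\ge d_0$, $d\le n\le e^{\sqrt d}$ and $D\ge3d\log d$. The loss matters. A cap of fixed small radius on a high-dimensional sphere has exponentially small mass. It can be deformed without affecting a polynomial sample, which changes the support in Hausdorff distance but hardly changes the law.

Two exponents remain undetermined. For uniform laws observed without a Lipschitz map, the class $\cU_K$, we obtain the exact consistency threshold but place the risk only between $r_{n,d}$ and $\sqrt{r_{n,d}}$. Without a lower bound on the reach, as for tori and rotation groups, our exponent $\alpha$ depends on $K$, and we do not know whether it must. We also make no claim of sharpness for $n>e^{\sqrt d}$.

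Our estimator uses the values of $K$ and $d$, and searches a net of size exponential in a power of $d$. The results therefore concern sample size and not computation. Finally, Proposition~\ref{prop} shows that (iv) cannot be dropped, but the roles of (ii) and (iii) are less clear. It would be interesting to know whether $\Ric\ge d-1$ alone makes Lipschitz images of the uniform measure estimable from polynomially many observations.

\begin{thebibliography}{99}
\bibitem{BGL14} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BW09} R. Baraniuk and M. Wakin. Random projections of smooth manifolds. \emph{Found. Comput. Math.} 9, 2009.
\bibitem{BH21} C. Berenfeld and M. Hoffmann. Density estimation on an unknown submanifold. \emph{Electron. J. Stat.} 15, 2021.
\bibitem{BGL01} S. Bobkov, I. Gentil and M. Ledoux. Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.} 80, 2001.
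\bibitem{C08} K. Clarkson. Tighter bounds for random projections of manifolds. \emph{SoCG}, 2008.
\bibitem{DF64} H. Debrunner and P. Flor. Ein Erweiterungssatz f\"ur monotone Mengen. \emph{Arch. Math.} 15, 1964.
\bibitem{D22} V. Divol. Measure estimation on manifolds: an optimal transport approach. \emph{Probab. Theory Related Fields} 183, 2022.
\bibitem{F59} H. Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93, 1959.
\bibitem{FSLN26} G. Fu, T. Suzuki, W. S. Lee and A. Nitanda. Intrinsic Wasserstein rates for score-based generative models on smooth manifolds. arXiv:2605.15822, 2026.
\bibitem{GJW20} D. Gamarnik, A. Jagannath and A. Wein. Low-degree hardness of random optimization problems. \emph{FOCS}, 2020.
\bibitem{G98} I. Gy\"ongy. A note on Euler's approximations. \emph{Potential Anal.} 8, 1998.
\bibitem{H90} H. Hendriks. Nonparametric estimation of a probability density on a Riemannian manifold using Fourier expansions. \emph{Ann. Statist.} 18, 1990.
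\bibitem{KOS08} A. Klivans, R. O'Donnell and R. Servedio. Learning geometric concepts via Gaussian surface area. \emph{FOCS}, 2008.
\bibitem{M17} D. J. McDonald. Minimax density estimation for growing dimension. \emph{AISTATS}, PMLR 54:194--203, 2017.
\bibitem{Mi18} E. Milman. Spectral estimates, contractions and hypercontractivity. \emph{J. Spectr. Theory} 8, 2018.
\bibitem{NM10} H. Narayanan and S. Mitter. Sample complexity of testing the manifold hypothesis. \emph{NIPS}, 2010.
\bibitem{NSW08} P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. \emph{Discrete Comput. Geom.} 39, 2008.
\bibitem{OV00} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.
\bibitem{P05} B. Pelletier. Kernel density estimation on Riemannian manifolds. \emph{Statist. Probab. Lett.} 73, 2005.
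\bibitem{SBD21} N. Schreuder, V.-E. Brunel and A. Dalalyan. Statistical guarantees for generative models without domination. \emph{ALT}, 2021.
\bibitem{TY23} R. Tang and Y. Yang. Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. \emph{Ann. Statist.} 51, 2023.
\bibitem{V18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{W97} F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields} 109, 1997.
\bibitem{W10} F.-Y. Wang. Harnack inequalities on manifolds with boundary and applications. \emph{J. Math. Pures Appl.} 94, 2010.
\bibitem{WB19} J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli} 25, 2019.
\bibitem{Y85} Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 1985.
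\end{thebibliography}

\end{document}
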